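# A sublogarithmic approximation algorithm for minimum-ratio Steiner cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an undirected graph with $n$ nodes and nonnegative edge capacities, together with commodities $S_1,\ldots,S_k$, each a set of nodes with a nonnegative demand. The minimum-ratio Steiner cut problem asks for a cut that minimizes its capacity divided by the total demand of the commodities it splits. A randomized polynomial algorithm with approximation guarantee $O(\log^{1-c} n)$ is presented, where $c=1/2000$. There is no restriction on the graph, or on the number, sizes or demands of the commodities. The best previous guarantee in terms of $n$ was $O(\log n)$. It follows that the requirement cut problem has a randomized $O(\log^{1-c}n\,\log R)$-approximation algorithm, where $R$ is the sum of the requirements.

**Key words.** Steiner cut, sparsest cut, requirement cut, metric of negative type, cutting planes, approximation algorithm

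**AMS(MOS) subject classifications.** 68W25, 90C27, 90C22, 05C85

## 1 Introduction

Many cut problems on undirected graphs have logarithmic approximation guarantees that come from linear programming. For the sparsest cut problem, semidefinite programming does better, and gives $O(\sqrt{\log n})$ [ARV 09, ALN 08, CNR 24]. That improvement concerns commodities with two nodes. We show that the logarithmic bound can be beaten for commodities of arbitrary size.

Let $G=(V,E)$ be an undirected graph with $n$ nodes and capacities $u:E\to\Re_+$. Commodity $i$, $1\le i\le k$, is a set $S_i$ of at least two nodes and has a demand $dem_i\ge0$. A set $X\subseteq V$ *separates* $S$ if $\emptyset\ne X\cap S\ne S$, and $dem(X)$ is the total demand of the commodities that $X$ separates. The *minimum-ratio Steiner cut problem* is to minimize $u(\delta(X))/dem(X)$. The nodes of the commodities are called *terminals*. Let $T$ be their number, and let $t=\max_i|S_i|$.

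Klein et al [KPRT 97] introduced the problem and obtained a guarantee of $O(\log kt\,\log T)$. Yu and Cheriyan [YC 95] obtained $O(t\log T)$. Tree embeddings [FRT 04] give $O(\log n)$, see [NR 10, JS 23]. This matches the integrality gap of the linear programming relaxation [LLR 95]. Replacing each commodity by a star of pairs gives $O(t\sqrt{\log n})$, which helps only when $t=o(\sqrt{\log n})$. Our main result is a randomized guarantee of $O(\log^{1-c}n)$ for all $t$ and $k$, with $c=1/2000$, see Theorem 4.1. We have not optimized $c$, and our bound is in terms of $n$ rather than $T$.

We also study the *requirement cut problem* of Nagarajan and Ravi [NR 10]. Here each $S_i$ has a requirement $r_i\le |S_i|$. The goal is to delete edges of least total capacity so that $S_i$ meets at least $r_i$ components. Let $R=\sum_i r_i$. The known guarantees are $O(\log n\log R)$ [NR 10], $O(\log T\log k)$ [GNR 10], and $O(t\log R\sqrt{\log T}\log\log T)$ [SS 20]. Mallek and Simonov [MS 25] discuss the goal of beating the product of two logarithms, and reach it on special graphs. Theorem 5.1 gives $O(\log^{1-c}n\log R)$ on all graphs. This improves on $O(\log T\log k)$ whenever $T$ and $k$ are at least $n^{\Omega(1)}$.

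A tree embedding loses its logarithm in two ways. The metric may grow rapidly at a few distance scales, or it may grow slowly at many scales, each of which is paid for separately. Section 2 reduces the first loss by semidefinite rounding. Section 3 provides the tool for the second. It lets us show that, up to small error terms, one cut edge cannot serve large commodities at too many scales. Section 4 turns this into a cutting plane.

### 1.1 Notation

The set of edges with exactly one end in $X$ is $\delta(X)$. For a partition $\Pi$ of $V$, $\Pi(v)$ is the part containing $v$, $u(\Pi)$ is the capacity of the edges between parts, and $parts(\Pi,S)$ is the number of parts meeting $S$. For edge lengths $l$, put $u(l)=\sum_e u_el_e$.

A *metric* is positive on distinct nodes, whereas a *semimetric* need not be. Either is of *negative type* if $d(v,w)=\|x_v-x_w\|^2$ for some Euclidean vectors $x_v$. We write $d(e)$ and $d(P)$ for the lengths of an edge and a path, and $B(v,r)$ for a closed ball. The cut semimetric $d_X(v,w)$ is $1$ if $X$ separates $\{v,w\}$, and $0$ otherwise.

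A *functional* $\Phi$ is a linear function of the pairwise distances. We abbreviate $\Phi(d_X)$ to $\Phi(X)$, and call $\Phi$ *nonnegative* if $\Phi(X)\ge0$ for all $X$.

We assume that $n$ exceeds a suitable constant. Let $L=\lceil\log_2n\rceil$, and let $M=2^\tau$ be the least power of two that is at least $L^3$. The notation $\tilde O$ hides powers of $\log L$. As usual, computations with real numbers are described as exact, and are carried out to polynomially many bits.

## 2 A rounding method for one scale

This section treats commodities that lie close to a set of at most $e^\kappa$ nodes. Region growing would lose a factor of $O(\kappa)$ here. We lose $O(\kappa^{7/8})$, provided that the nodes to be split apart are far from being affinely dependent.

Call a sequence of nodes *$r$-independent* if, for every member $b$ after the first, $x_b$ has squared distance at least $r$ from the affine hull of the vectors of the earlier members.

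**Theorem 2.1** *There is an absolute constant $0<\eta\le1/1600$ with the following property. Let $d$ be a metric of negative type, let $r>0$ and $\kappa\ge1$, and let $Z\subseteq V$ satisfy $1\le|Z|\le e^\kappa$. Let $Q_1,\ldots,Q_k$ be $r$-independent sequences whose members are within distance $2\eta r\kappa^{-7/8}$ of $Z$. Then, in time polynomial in $\kappa$ and the input size, one can sample a partition $\Pi$ with*
$$\mathbf E\,u(\Pi)\le O(\kappa^{7/8})\,\frac{u(d)}r,\qquad \mathbf E\sum_i dem_i\,parts(\Pi,Q_i)\ge\frac12\sum_i dem_i|Q_i|.$$

We need three ingredients. The first follows by projecting at random to $O(\log K)$ dimensions and applying the Euclidean partitions of [CCGGP 98]. It plays the role of the orthogonal separators of [CMM 06].

**Fact 2.2** *Given finitely many Euclidean vectors and $K\ge2$, one can sample a partition of them, in time polynomial in $\log K$ and the input size, with the following properties. Any $y,y'$ are separated with probability $O(\sqrt{\log K})\,\|y-y'\|$. If $\|y-y'\|\ge1/2$, they stay together with probability at most $1/K$.*

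The second is a form of the structure theorem of [ARV 09], for which we give a direct proof. Lipschitz approximation of Gaussian projections is also used in [KS 26].

**Lemma 2.3** *Let $d$ be a metric, and let $\psi_v$ be unit vectors with $\|\psi_v-\psi_w\|^2\le2d(v,w)$. Suppose that $1\le|Z|\le e^\kappa$, and put $\lambda=800\sqrt{2\kappa}$. One can find in polynomial time vectors $y_v$ such that $\|y_v-y_w\|\le\lambda d(v,w)$ for all $v,w\in V$, and $\|y_z-\psi_z\|\le1/20$ for all $z\in Z$.*

**Proof** The conditions form a convex program, so it suffices to show that it is feasible. For a standard Gaussian vector $g$, let
$$F_v(g)=\max_{z\in Z}\big(\langle g,\psi_z\rangle-\lambda d(v,z)\big),$$
and let $\zeta(v)$ attain the maximum. Put $y_v=\mathbf E\,\psi_{\zeta(v)}$. Gaussian integration by parts gives $y_v=\mathbf E\,\nabla F_v(g)=\mathbf E\,[gF_v(g)]$. Since $|F_v-F_w|\le\lambda d(v,w)$, every unit vector $s$ satisfies
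$$\langle s,y_v-y_w\rangle\le\lambda d(v,w)\,\mathbf E|\langle s,g\rangle|\le\lambda d(v,w).$$

For $z\in Z$, the choice of $\zeta(z)$ gives $\lambda d(z,\zeta(z))\le\langle g,\psi_{\zeta(z)}\rangle-\langle g,\psi_z\rangle$. The right side has expectation at most $\sqrt{2\kappa}$. Hence $\|y_z-\psi_z\|^2\le2\,\mathbf E\,d(z,\zeta(z))\le1/400$. □

The third adapts the low threshold rank decomposition of Arora et al [ABS 15].

**Lemma 2.4** *Let $l$ be positive edge lengths, and let $y_v$ be vectors with $\|y_v-y_w\|\le l_{vw}$ on every edge. Let $\mu$ be a probability measure on $Z$, where $|Z|\le e^\kappa$ and $\kappa\ge1$, and let $D\ge8$. One can find in polynomial time a partition $\Pi$, and a subspace $H_Y$ of dimension at most $e^D$ for each part $Y$, such that*
$$u(\Pi)\le O\big((\kappa/D)^{3/2}\big)u(l),\qquad \sum_{z\in Z}\mu(z)\,\mathrm{dist}(y_z,H_{\Pi(z)})^2\le10^{-3}.$$

**Proof** If $u(l)=0$, use singletons. Otherwise scale the capacities so that $u(l)=1$. Add $1/|Z|$ to each $\mu(z)$, and put $deg(v)=\sum_{e\ni v}u_el_e$. Both $\mu$ and $deg$ now have total mass $2$. Starting from the single part $V$, we examine each part $Y$ and either accept it or split it.

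For $f:Y\cap Z\to\Re$, let $\mathcal E(f)$ be the minimum of
$$\sum_{vw\in E,\ v,w\in Y}\frac{u_{vw}}{l_{vw}}\,(f(v)-f(w))^2$$
over all extensions of $f$ to $Y$. A Schur complement of a graph Laplacian is again a graph Laplacian. Thus $\mathcal E(f)=\langle f,\mathcal Lf\rangle$ in $L_2(\mu)$, where $e^{-s\mathcal L}$ preserves nonnegativity and integrals.

If $\mathcal L$ has at most $e^D$ eigenvalues in $[0,1000]$, accept $Y$. Projecting each coordinate of $z\mapsto y_z$ on the corresponding eigenfunctions gives vectors in a subspace $H_Y$ of dimension at most $e^D$. The squared error is at most $10^{-3}\sum_{e\subseteq Y}u_el_e$. Summing over the accepted parts proves the second inequality.

Otherwise, let $f^z_s=e^{-s\mathcal L}(1_z/\mu(z))$ and take $s=D/4000$. Then
$$\sum_z\mu(z)\|f_s^z\|^2=\mathrm{tr}\,e^{-2s\mathcal L}\ge e^{D/2}.$$
So some $f=f^z_s$ has $\|f\|^2\ge e^{D/2}/\mu(Y)\ge1$. As a function of $s$, $\ln\|f^z_s\|^2$ is convex, is at most $\kappa$ at $0$, and has derivative $-2\mathcal E(f^z_s)/\|f^z_s\|^2$. Therefore $\mathcal E(f)\le O(\kappa/D)\|f\|^2$.

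Let $\phi=\max(0,f-\|f\|^2/4)$. Since $f\ge0$ and $\int f\,d\mu=1$, we have $\|\phi\|^2\ge\|f\|^2/2$, and the support of $\phi$ has measure at most $4/\|f\|^2\le e^{-D/4}\mu(Y)$. Also $\mathcal E(\phi)\le\mathcal E(f)$. Take a minimizing extension of $\phi$ with values in $[0,\max\phi]$. By the Cauchy–Schwarz inequality, with all sums inside $Y$,
$$\sum_{vw}u_{vw}|\phi(v)^2-\phi(w)^2|\le\Big(2\mathcal E(\phi)\sum_v deg(v)\phi(v)^2\Big)^{1/2}\le O\big(\sqrt{\kappa/D}\big)\sum_v(\mu+deg)(v)\,\phi(v)^2 .$$
Hence some nonempty level set $Y'=\{\phi^2>\theta\}$ is joined to $Y\setminus Y'$ by capacity $O(\sqrt{\kappa/D})\,(\mu+deg)(Y')$. Split off $Y'$, and charge this capacity to its nodes in proportion to $\mu+deg$.

The set $Y'$ meets $Z$, so $e^{-\kappa}\le\mu(Y')\le e^{-D/4}\mu(Y)$. Each node is therefore charged $O(\kappa/D)$ times. □

**Proof** (Theorem 2.1) Scale so that $r=1$, and put $\rho=2\eta\kappa^{-7/8}$. The theorem is trivial if $u(d)=0$ or $\sum_i dem_i|Q_i|=0$. Otherwise let $\mu$ choose a pair $(i,b)$, $b\in Q_i$, with probability proportional to $dem_i$. Let $z(b)$ be a nearest node of $Z$. For each pair with $b\ne z(b)$, add an edge from $b$ to $z(b)$ of capacity $\mu(i,b)u(d)/\rho$. The new capacities $u'$ satisfy $u'(d)\le2u(d)$.

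The Gaussian kernel is positive semidefinite, so there are unit vectors $\psi(x)$ with $\langle\psi(x),\psi(x')\rangle=e^{-\|x-x'\|^2}$. Put $\psi_v=\psi(x_v)$. Then $\|\psi_v-\psi_w\|^2\le2d(v,w)$, and the vectors of distinct members of $Q_i$ are more than $1$ apart.

Let $b$ be a member of $Q_i$ other than the first. Let $x^\circ$ be the projection of $x_b$ on the affine hull of its predecessors, and let $h=\|x_b-x^\circ\|^2\ge1$. The vectors $\psi_b$ and $e^{-h}\psi(x^\circ)$ have the same inner product with $\psi_{b'}$ for every predecessor $b'$. So the projection of $\psi_b$ on the span of these $\psi_{b'}$ has norm at most $1/e$. Gram–Schmidt therefore gives, for each $i$, orthonormal vectors $e_{i,b}$ with $\langle\psi_b,e_{i,b}\rangle\ge0.9$.

Take $y$ from Lemma 2.3. Then $\|y_{z(b)}-\psi_b\|\le1/20+\sqrt{2\rho}\le0.1$. Obtain $\Pi'$ from Lemma 2.4, using the capacities $u'$, the lengths $\lambda d$, the distribution of $z(b)$, and $D=8\kappa^{3/4}$. Obtain $\Pi''$ from Fact 2.2, applied to $y$ with $K=30e^D$. Let $\Pi$ be the common refinement of $\Pi'$ and $\Pi''$. Then
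$$\mathbf E\,u'(\Pi)\le O(\kappa^{3/8})\,\lambda\,u'(d)\le C\kappa^{7/8}u(d),$$
where $C$ does not depend on $\eta$. This proves the first inequality. Applied to the added edges, it also shows that $\Pi$ separates $b$ from $z(b)$ with probability at most $2C\eta$, over the choice of both $\Pi$ and $(i,b)$. Fix $\eta$ so that $2C\eta\le0.1$.

Call $(i,b)$ *good* if $y_{z(b)}$ is within $0.1$ of $H_Y$, where $Y=\Pi'(z(b))$. By Markov's inequality, this has probability at least $0.9$. For a good pair, $\psi_b$ is within $0.2$ of $H_Y$, so the projection of $e_{i,b}$ on $H_Y$ has norm at least $0.7$. By orthonormality, at most $3e^D$ good pairs have the same $i$ and $Y$. Their vectors $y_{z(b)}$ are at least $0.8$ apart, so $\Pi''$ separates any one of them from all the others with probability at least $0.9$.

Thus, with probability at least $0.7$, the pair $(i,b)$ is good, is isolated in this way, and has $b\in\Pi(z(b))$. For a fixed $i$, such nodes $b$ lie in distinct parts of $\Pi$. □

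## 3 Cuts that cross long paths

Suppose that a cut separates the ends of a long path. We show that, up to an error term, it has an edge on the path around which it splits a fixed local measure nontrivially at most scales. The error term is a functional, and its value at the given metric is small.

Suppose that we have nonnegative functionals $h_{s,j}$, for nodes $s$ and *levels* $j=0,\ldots,2L$. Level $j$ is *visible* for a set $X$ and an edge $e$ if $h_{s,j}(X)\ge1$ for every node $s$ within distance $2^j$ of an end of $e$. The other levels are *hidden*, and they form the set $J(X,e)$.

**Theorem 3.1** *Let $d$ be a metric with $d(e)\le1$ on every edge, and let $A$ be an integer with $2\le A\le L^{1/5}$. Let simple paths $P$ be given, with weights $f_P>0$ and lengths $d(P)\ge1$. One can find in randomized polynomial time nonnegative functionals $h_{s,j}$ and $\Psi$ such that*
$$h_{s,j}(d)\le A^42^j,\qquad \Psi(d)\le\tilde O(L/A)\sum_Pf_P\,d(P),$$
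*and the following holds for every $X$. On each path $P$ whose ends are separated by $X$, an edge $e_P\in\delta(X)$ can be chosen so that, summing over these paths,*
$$\sum_Pf_P\,\big|\{j\in J(X,e_P):2^j\le d(P)\}\big|\le\Psi(X).$$

We use the random partition of [CKR 04], with the estimate of [FRT 04] in the form given by [MN 07, Lemma 3.1].

**Fact 3.2** *For a finite metric and $\Delta>0$, one can sample in polynomial time a partition $\Pi$ into parts of diameter at most $\Delta$ such that, for all nodes $v$ and all $s>0$,*
$$\Pr[B(v,s)\not\subseteq\Pi(v)]\le\frac{16s}\Delta\Big(1+\ln\frac{|B(v,\Delta)|}{|B(v,\Delta/8)|}\Big).$$

### 3.1 A stationary walk and a hierarchy of partitions

If there are no paths, take all the functionals to be zero. Otherwise, let $|P|=\lceil d(P)\rceil$, and let $P(0)$ and $P(|P|)$ be the ends of $P$. For an integer $0<s<|P|$, let $P(s)$ be the last node within length $s$ of the start, measured along $P$. For $s<s'$, the subpath from $P(s)$ to $P(s')$ has length at most $2(s'-s)$. Extend $P(\cdot)$ to an even function on the integers with period $2|P|$.

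Put $F=\sum_P2|P|f_P\le4\sum_Pf_Pd(P)$. Choose a pair $(P,s)$, $0\le s<2|P|$, with probability $f_P/F$, and let $W_i=P(s+i)$. The walk $W$ is stationary, and its law is invariant under reversal of time. Let $\nu$ be the law of $W_0$. Define
$$D_j=2^{-j}\,\mathbf E\,d(W_0,W_{2^j}),\qquad \Gamma_j=\mathbf E\ln\frac{|B(W_0,M2^j)|}{|B(W_0,2^j/M)|}.$$
The triangle inequality gives $2\ge D_0\ge D_1\ge\cdots\ge0$. Telescoping gives $\sum_j\Gamma_j\le2\tau\ln n=\tilde O(L)$.

For $-\tau\le j\le3L$, sample a partition from Fact 3.2 with $\Delta=A2^j$. Let $\Pi_j$ be the common refinement of those with index at least $j$. Call $v$ *padded at $j$* if $B(v,2^{j+2})\subseteq\Pi_j(v)$, and let $\epsilon_j$ be the $\nu$-measure of the other nodes. Summing the bound of Fact 3.2 gives $\mathbf E\sum_j\epsilon_j=O(L/A)$. We resample until $\sum_j\epsilon_j=O(L/A)$, and then fix the partitions.

For a part $Y$, let $\nu_Y$ be $\nu$ conditioned on $Y$. If $\nu(Y)=0$, use any probability measure on $Y$. Define
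$$h_{s,j}(d')=A^3\,\mathbf E\,d'(v,w),$$
where $v,w$ are independent samples from $\nu_Y$ and $Y=\Pi_j(s)$. Clearly $h_{s,j}(d)\le A^42^j$. Call $X$ *light* in $Y$ if one side of the cut, the *small side*, has $\nu_Y$-measure less than $A^{-3}$. If $X$ is not light in $Y$, then $h_{s,j}(X)\ge1$.

Call an ordered pair $(p,q)$ *$j$-bad* for $X$ if $X$ separates it, and either $p$ is not padded at $j$ or $X$ is light in $\Pi_j(p)$.

### 3.2 Bounding the bad pairs

**Lemma 3.3** *One can compute functionals $\Psi_0,\ldots,\Psi_L$ with $\sum_j\Psi_j(d)=\tilde O(L/A)$ such that, for every $X$,*
$$\Pr[(W_0,W_{2^j})\text{ is $j$-bad for }X]\le2^j\Psi_j(X).$$

The use of the differences $D_j-D_m$ below is the coarse differentiation method of Eskin, Fisher and Whyte, which Lee and Raghavendra applied to cuts [LR 10].

**Proof** Fix $j$, put $r=2^j$, and fix $m$ with $j+\tau<m\le j+\tau+A^4$. Note that $m\le3L$. Given $W$, make three independent uniform choices:
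$$a\in B(W_0,2^m/M),\qquad b\in B(W_{2^m},2^m/M),\qquad \sigma\in\{0,\ldots,2^m-1\}.$$
Put $p=W_\sigma$, $q=W_{\sigma+r}$ and $Y=\Pi_j(p)$. Then $(p,q)$ has the law of $(W_0,W_r)$. The pair $(a,b)$ records the direction of the walk at the much larger scale $2^m$.

*Step 1: two nearby guide nodes.* For nodes $w$ and $b$, give each node $z$ the weight
$$\exp\Big(-\frac{d(w,z)+(1-1/A)\,d(z,b)}{Ar}\Big).$$
Let $\pi_{w,b}$ be the distribution proportional to these weights, and write their sum as $\exp(-F_b(w)/(Ar))$. The triangle inequality and the term $z=w$ give
$$(1-1/A)\,d(w,b)-Ar\ln n\le F_b(w)\le(1-1/A)\,d(w,b).\tag{1}$$

Fix a node $c_Y$ in each part $Y$. Using fresh randomness, draw $z^+$ from $\pi_{c_Y,b}$ and $z^-$ from $\pi_{c_Y,a}$. Since $Y$ has diameter at most $Ar$,
$$\pi_{c_Y,b}\le e^2\pi_{w,b}\quad\text{and}\quad\pi_{c_Y,a}\le e^2\pi_{w,a}\qquad\text{for all }w\in Y.\tag{2}$$

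Up to a common factor, the weight of $z$ in $\pi_{p,b}$ lies between $e^{-2d(p,z)/(Ar)}$ and $e^{-d(p,z)/(A^2r)}$. Since $ne^{-M/(2A^2)}\le1$, we get
$$\mathbf E_{z\sim\pi_{p,b}}\,e^{d(p,z)/(2A^2r)}\le e\,\frac{|B(p,Mr)|+1}{|B(p,r)|}.$$
The same holds with $a$ in place of $b$. By Jensen's inequality and (2),
$$\mathbf E\,d(z^+,z^-)=O\big(A^2r(1+\Gamma_j)\big).\tag{3}$$

*Step 2: the walk moves from $z^-$ towards $z^+$.* If $q\in Y$, define
$$K(d')=\big[d'(p,q)+d'(q,z^+)-d'(p,z^+)\big]+\big[d'(p,q)+d'(p,z^-)-d'(q,z^-)\big].$$
Otherwise put $K=0$. Both brackets are nonnegative for every semimetric. We claim that
$$\mathbf E\,K(d)=O\big(r(D_j-D_m+1/A)\big).\tag{4}$$

Consider the first bracket. By (2), at the cost of a factor $e^2$ we may draw $z^+$ from $\pi_{q,b}$ and then drop the condition $q\in Y$. Jensen's inequality gives
$$\mathbf E_{z\sim\pi_{q,b}}[d(p,z)-d(q,z)]\ge F_b(p)-F_b(q).$$
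Averaging over $\sigma$ telescopes:
$$\mathbf E[F_b(p)-F_b(q)]=2^{-m}\sum_{i=0}^{r-1}\mathbf E\big[F_b(W_i)-F_b(W_{2^m+i})\big].$$
Since $r\le2^m/M$, each term has
$$d(W_i,b)-d(W_{2^m+i},b)\ge d(W_0,W_{2^m})-6\cdot2^m/M.$$
By (1), $\mathbf E[F_b(p)-F_b(q)]\ge r(D_m-O(1/A))$. As $\mathbf E\,d(p,q)=rD_j$, this bounds the first bracket. The second is bounded in the same way, using $\pi_{p,a}$ and $F_a(q)-F_a(p)$. This proves (4).

*Step 3: the direction says little about the position inside $Y$.* Consider the conditional mutual information
$$I_{j,m}=I\big((a,b);\,\Pi_{j-\tau}(p)\mid\Pi_j(p)\big).$$
Given $Y$ alone, $p$ has law $\nu_Y$. By Pinsker's inequality and concavity, we can couple $p$ with a node $p'$ that has law $\nu_Y$ given $(a,b,Y)$, so that $\Pi_{j-\tau}(p)\ne\Pi_{j-\tau}(p')$ with probability at most $\sqrt{I_{j,m}}$. We do this independently of $z^\pm$, given $(a,b,Y)$. Then
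$$\mathbf E\,d(p,p')\le Ar\big(1/M+\sqrt{I_{j,m}}\big).\tag{5}$$

For fixed $m$, the law of $(a,b,p)$ does not depend on $j$. Both $a$ and $b$ lie in the $3\cdot2^m$-neighborhood of $\Pi_m(p)$, and this neighborhood is contained in $B(p,M2^m)$. Hence the conditional entropies satisfy
$$H(a,b\mid\Pi_m(p))\le2\,\mathbf E\ln|B(W_0,M2^m)|,$$
$$H(a,b\mid p)\ge H(a,b\mid W,\sigma)=2\,\mathbf E\ln|B(W_0,2^m/M)|.$$
The partitions are nested, so the chain rule gives
$$\sum_jI_{j,m}\le\tau\,I\big((a,b);p\mid\Pi_m(p)\big)\le2\tau\Gamma_m.\tag{6}$$

*Step 4: an inequality for every cut.* If $(p,q)$ is $j$-bad and $p$ is padded, then $q\in Y$, $X$ is light in $Y$, and $X$ separates $\{p,q\}$. By reversal of time, $p$ is on the small side with exactly half the probability of this last event.

Suppose that this happens. Either $K(X)\ge2$, or $z^-$ is on the side of $p$ and $z^+$ is on the side of $q$. Also, either $X$ separates $\{p,p'\}$, or $p'$ is on the small side. Given $(a,b,Y)$ with $X$ light in $Y$, the node $p'$ is on the small side with probability less than $A^{-3}$, independently of $z^\pm$. So the probability of a $j$-bad pair is at most $r\Psi_{j,m}(X)$, where
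$$r\Psi_{j,m}(d')=\mathbf E\Big[1_{\{p\text{ not padded}\}}\,d'(p,q)+K(d')+2d'(p,p')+2A^{-3}d'(z^+,z^-)\Big].$$
By (3), (4) and (5),
$$\Psi_{j,m}(d)=O\Big(\epsilon_j+D_j-D_m+\frac{1+\Gamma_j}A+A\sqrt{I_{j,m}}\Big).$$

Let $\Psi_j$ be the average of $\Psi_{j,m}$ over the $A^4$ values of $m$, and sum over $j$.

- The terms $\epsilon_j$ and $(1+\Gamma_j)/A$ contribute $\tilde O(L/A)$.
- The differences $D_j-D_m$ contribute at most $2(\tau+A^4)=O(L/A)$.
- By (6), the averages of $I_{j,m}$ sum to $\tilde O(L/A^4)$. By Cauchy–Schwarz, the last term contributes $\tilde O(L/A)$.

The probability spaces involved have polynomial size, so the functionals can be computed. □

**Proof** (Theorem 3.1) For a path $P$, let $j^*$ be the largest level with $2^{j^*}\le d(P)$, and choose $\sigma$ uniformly modulo $2^{j^*}$. For $j\le j^*$, the integers congruent to $\sigma$ modulo $2^j$ divide $[0,|P|]$ into *$j$-intervals*. We identify an interval $[s,s']$ with its subpath, and with the pair $(P(s),P(s'))$.

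Suppose that $X$ separates the ends of $P$. Then there is a nested sequence of separated $j$-intervals, one for each $j=j^*,\ldots,0$. Choose $e_P\in\delta(X)$ in the last of them.

Suppose that the chosen $j$-interval $(p,q)$ has full length $2^j$ and is not $j$-bad. The ends of $e_P$ are within $2^{j+1}$ of the padded node $p$. So every node within $2^j$ of them lies in $\Pi_j(p)$, where $X$ is not light. Thus level $j$ is visible.

The number of hidden levels $j\le j^*$ is therefore at most the sum, over $j\le j^*$, of two counts:

(i) the number of $j$-bad $j$-intervals of full length;

(ii) the number of separated intervals among the first and last $j$-intervals.

For each $P$, use a value of $\sigma$ for which this sum is at most its mean. A given integer interval of length $2^j$ is a $j$-interval with probability $2^{-j}$. By Lemma 3.3, the means of (i), weighted by $f_P$, add up to at most $F\sum_j\Psi_j(X)$. The weighted means of (ii), taken over all the paths, define a nonnegative functional whose value at $d$ is at most $8\sum_Pf_Pd(P)$. Let $\Psi$ be the sum of this functional and $F\sum_j\Psi_j$. □

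## 4 A sublogarithmic guarantee for minimum-ratio Steiner cuts

**Theorem 4.1** *There is a randomized polynomial algorithm that, given an instance of the minimum-ratio Steiner cut problem on $n$ nodes, finds with high probability a cut whose ratio is $O(\log^{1-c}n)$ times the minimum, where $c=1/2000$.*

We follow the round-or-cut scheme of Carr et al [CFLP 00]. The next result supplies the cutting planes. Put $\varepsilon=1/\lfloor L^{1/1800}\rfloor$, and call $X$ *sparse* if $dem(X)>u(\delta(X))$.

**Proposition 4.2** *Let $d$ be a metric of negative type with $d(e)\le1$ on every edge. Suppose that any two terminals $v,w$ are joined by a path of length $d(v,w)$. Let $U=u(d)+\sum_idem_i|S_i|$. In randomized polynomial time, with exponentially small probability of error, one can find either a sparse set or a functional $\Phi$ such that*
$$dem(X)\le\Phi(X)\ \text{ for all }X,\qquad \Phi(d)\le\tilde O(\varepsilon L)\,U.$$
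*The coefficients of $\Phi$ are at most $2^{poly}$ in absolute value, where the polynomial is in the size of the instance and does not depend on $d$.*

We need three more published results.

**Fact 4.3** [KK 15, CKN 20] *In randomized polynomial time, the commodities can be replaced by $O(n^2)$ commodities so that, with high probability, every $dem(X)$ changes by a factor of at most $2$.*

**Fact 4.4** [ALN 08] *For a metric $d$ of negative type on $n$ nodes, one can find in randomized polynomial time a nonnegative combination $d'$ of polynomially many cut semimetrics with $d'\le d\le O(\sqrt{\log n}\log\log n)\,d'$.*

**Fact 4.5** [CKR 04] *Given a finite metric, a set $Z$ of nodes and $\rho>0$, one can sample in polynomial time a partition with the following properties. Every node within $\rho$ of $Z$ lies in a part of diameter at most $4\rho$. Nodes at distance $s$ are separated with probability $O(s\log(|Z|+1)/\rho)$.*

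**Proof** (Theorem 4.1) By Fact 4.3, assume that $k=O(n^2)$. A cut of ratio zero is easy to detect, so assume that there is none. Let $X^*$ be optimal, and let $\alpha=C\log^{1-c}n$ for a large constant $C$. By trying polynomially many powers of two, we may scale the capacities and demands so that
$$1/2<u(\delta(X^*))\le1,\qquad \alpha\le dem(X^*)<2\alpha.$$
Discard the commodities with $dem_i\ge2\alpha$, none of which is separated by $X^*$. Any sparse set is now a $4\alpha$-approximation.

Make $G$ complete by adding edges of capacity zero. Form $\hat G$ by replacing each edge with a path of $N=n^4$ edges of the same capacity. Define a random map $\xi$ from the nodes of $\hat G$ to $V$ as follows. Delete a uniformly random edge from each of these paths, and map each node to the node of $V$ in its component.

Let $\mathcal K$ be the convex set of semimetrics $d$ of negative type on $V$ with $d\le1$ and $u(d)\le2$. It contains $d_{X^*}$. Define
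$$\hat d(v,w)=N\,\mathbf E\,d(\xi(v),\xi(w)),$$
which is linear in $d$. If $d\in\mathcal K$ is a metric, then $\hat d$ is a metric of negative type that equals $Nd$ on $V$. Each edge of the path replacing $vw$ has length $d(v,w)$. So Proposition 4.2 applies to $\hat G$ and $\hat d$, with $U=O(N)$.

If it returns a sparse set, then the intersection of that set with $V$ is sparse in $G$. Otherwise, put $\Phi'(d')=\Phi(\hat d')/N$. For large $C$ we have $\Phi'(d)\le\alpha/2$. On the other hand, $\hat d_{X^*}/N$ is an average of cut semimetrics of the sets $\xi^{-1}(X^*)$, each of which has demand $dem(X^*)$. Hence $\Phi'(d_{X^*})\ge\alpha$.

Run the ellipsoid method [GLS 88]. At a metric in $\mathcal K$, cut with $\Phi'$. At any other point, cut with a defining inequality of $\mathcal K$. By the bound on the coefficients, every point of $\mathcal K$ within $2^{-poly}$ of $d_{X^*}$ survives all the cuts. These points have volume at least $2^{-poly}$, because $\mathcal K$ is convex and contains a ball of radius $2^{-poly}$ around a small multiple of the uniform metric. So a sparse set is found after polynomially many iterations. □

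The rest of this section proves Proposition 4.2.

### 4.1 Nets and growth classes

We shall describe several random partitions. For each one, the algorithm draws polynomially many samples, and stops if some part is sparse.

Over the parts $Y$ of a partition $\Pi$, the values $u(\delta(Y))$ sum to $2u(\Pi)$. The values $dem(Y)$ sum to at least $\sum_idem_i(parts(\Pi,S_i)-1)$, a quantity that never exceeds $U$. We may therefore assume that each of our random partitions satisfies
$$\mathbf E\sum_idem_i\big(parts(\Pi,S_i)-1\big)\le2\,\mathbf E\,u(\Pi)+U/n^2,\tag{7}$$
since otherwise a sample has a sparse part with probability at least $1/n^2$.

We also inspect the cuts of Fact 4.4. If none is sparse, then applying that fact to a farthest pair in each commodity gives
$$Diam:=\sum_idem_i\,\mathrm{diam}(S_i)\le\tilde O(\sqrt L)\,U.\tag{8}$$

Let $t_i=\lfloor\log_2\mathrm{diam}(S_i)\rfloor<L$, and call $(i,j)$ *active* if $0\le j\le t_i$. Fix $s_i\in S_i$, and put $N_{i,j}=\{s_i\}$ for $j>t_i$. For $j=t_i,\ldots,0$, extend $N_{i,j+1}$ to a maximal set $N_{i,j}\subseteq S_i$ with pairwise distances at least $2^j$. For every $j\ge0$, each node of $S_i$ is within $2^j$ of $N_{i,j}$. Give each $v\in N_{i,j}\setminus N_{i,j+1}$ a *parent* in $N_{i,j+1}$ at distance at most $2^{j+1}$.

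Apply (7) to the partition of Fact 3.2 with $\Delta=2^{j-1}$, multiply by $2^j$, and sum over $j$. The logarithms telescope, and $\sum_{\text{active}}dem_i2^j\le2\,Diam$. Hence
$$Len:=\sum_{(i,j)\text{ active}}dem_i\,2^j|N_{i,j}|\le O(L)\,U.\tag{9}$$

Let $\Phi_0$ be the sum, weighted by $dem_i$, of the distances from each node of $S_i$ to a fixed $d$-nearest node of $N_{i,0}$. Then $\Phi_0(d)\le U$, and $\Phi_0(X)$ pays for every separated commodity whose set $N_{i,0}$ is not separated.

If $X$ separates $N_{i,0}$, let $j$ be the largest level at which it separates $N_{i,j}$. Then $(i,j)$ is active, and some $v\in N_{i,j}\setminus N_{i,j+1}$ lies on the opposite side from all of $N_{i,j+1}$. Call $v$ a *witness* for $(i,j)$. It remains to pay for the commodities that have witnesses.

Put $\kappa_0=\varepsilon^{-16}$ and $\rho_{j,\kappa}=\eta\varepsilon2^j\kappa^{-7/8}$. The *class* of a terminal $v$ at level $j$ is the least $\kappa\in\{\kappa_0,2\kappa_0,4\kappa_0,\ldots\}$ such that
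$$|B(v,M2^j)|\le e^\kappa|B(v,\rho_{j,\kappa})|.$$
Since $\kappa\le2L$, there are $O(\log L)$ classes.

Using Fact 3.2 and resampling, fix a partition $\mathcal C_j$ into parts of diameter at most $M2^{j-1}$ with
$$2^ju(\mathcal C_j)=O(U/L^2).\tag{10}$$
For $C\in\mathcal C_j$, let $Z_{C,\kappa}$ be a maximal set of terminals of class $\kappa$ in $C$ whose pairwise distances exceed $2\rho_{j,\kappa}$. The balls $B(z,\rho_{j,\kappa})$ around its members are disjoint, and they all lie in $B(z',M2^j)$ for each member $z'$. Taking the member $z'$ with the smallest such ball shows that $|Z_{C,\kappa}|\le e^\kappa$.

### 4.2 Witnesses of high growth

Fix an active pair $(i,j)$ and a class $\kappa>\kappa_0$. Scan the nodes of class $\kappa$ in $N_{i,j}\setminus N_{i,j+1}$. Append each to a sequence $Q_{i,j,\kappa}$ if the sequence stays $\varepsilon2^j$-independent.

For a rejected node $v$, let $\sum_b\alpha_bx_b$ be the projection of $x_v$ on the affine hull of the sequence. Define
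$$q_v(d')=\sum_b\alpha_bd'(v,b)-\tfrac12\sum_{b,b'}\alpha_b\alpha_{b'}d'(b,b').$$
Since $\sum_b\alpha_b=1$, we have
$$q_v(d)=\Big\|x_v-\sum_b\alpha_bx_b\Big\|^2<\varepsilon2^j,\qquad q_v(X)=\Big(1_X(v)-\sum_b\alpha_b1_X(b)\Big)^2.$$
The coefficients $\alpha_b$ are at most $2^{poly(n)}$ in absolute value. This is because they come from a triangular system with entries at most $\sqrt n$ in absolute value and diagonal entries at least $\sqrt\varepsilon$.

Add the functionals $q_v$ of the rejected nodes to the distances from the members of $Q_{i,j,\kappa}$ to their parents. The result is at least $1$ at $X$ if $(i,j)$ has a witness of class $\kappa$. Indeed, either some member is separated from its parent, or the witness is a rejected node $v$ with $q_v(X)=1$. Let $\Phi_1$ be the sum of these functionals, weighted by $dem_i$. Then
$$\Phi_1(d)\le\varepsilon\,Len+2\sum_{i,j,\kappa}dem_i2^j|Q_{i,j,\kappa}|.$$

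**Lemma 4.6** *Unless a sparse set is found, $\Phi_1(d)\le\tilde O(\varepsilon L)\,U$.*

**Proof** Fix $j$ and $\kappa>\kappa_0$, and put $\rho=\rho_{j,\kappa}$. Let $E_{j,\kappa}$ consist of the edges with an end $w$ within $\rho/2$ of a terminal of class $\kappa$. By the minimality in the definition of the class, such an end satisfies
$$|B(w,2M2^j)|\ge e^{\kappa/2}|B(w,\rho/2)|.$$
The ratio of these two radii is polynomial in $L$. By telescoping, for fixed $\kappa$ each edge lies in $E_{j,\kappa}$ for only $\tilde O(L/\kappa)$ levels $j$.

Choose $\theta$ uniformly in $[0,\rho/2]$, and let $V'$ be the set of nodes within $\theta$ of a terminal of class $\kappa$. Let $V\setminus V'$ be one part. For each $C\in\mathcal C_j$, partition the graph induced on $C\cap V'$ by Theorem 2.1, using $r=\varepsilon2^j$, the set $Z_{C,\kappa}$, and the subsequences $Q_{i,j,\kappa}\cap C$. If $Z_{C,\kappa}$ is empty, leave $C\cap V'$ whole. The resulting partition $\Pi$ has
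$$\mathbf E\,u(\Pi)\le u(\mathcal C_j)+O\Big(\frac{\kappa^{7/8}}{\varepsilon2^j}\Big)\sum_{e\in E_{j,\kappa}}u_ed(e).$$

Combine (7) with the second inequality of Theorem 2.1, multiply by $2^j$, and sum over $j$ and $\kappa$. With (10), this gives
$$\sum_{i,j,\kappa}dem_i2^j|Q_{i,j,\kappa}|\le\tilde O(Diam+U)+\sum_{\kappa>\kappa_0}\tilde O\Big(\frac L{\varepsilon\kappa^{1/8}}\Big)u(d).$$
The lemma follows from (8), (9) and $\kappa_0^{1/8}=\varepsilon^{-2}$. □

### 4.3 Routing the terminals of low growth

Put $\Lambda=\varepsilon^{-18}$, so that $\Lambda^{100}\le L$. Put $\beta=C'\kappa_0/\varepsilon$ for a suitable absolute constant $C'$. Then $\beta/\Lambda=O(\varepsilon)$.

For an active pair $(i,j)$, let $N^\circ_{i,j}$ be the set of nodes of class $\kappa_0$ in $N_{i,j}\setminus N_{i,j+1}$. Take a spanning tree on $N^\circ_{i,j}\cup N_{i,j+1}$, with $N_{i,j+1}$ contracted to one node. Realize each tree edge by a simple path of $G$ whose $d$-length is at most $\Lambda2^{j+1}$. We call the resulting set of paths a *connector*. If $N^\circ_{i,j}$ contains a witness, then $X$ separates the ends of some path in every connector.

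**Lemma 4.7** *Unless a sparse set is found, one can compute for each active pair $(i,j)$ a distribution on polynomially many connectors with the following property. Give a path $P$ with label $(i,j)$ the weight $f_P=dem_i\Pr[P\text{ is in the connector}]$. Let $f_j(e)$ be the total weight of the paths of level $j$ through $e$. Then the functional*
$$\Phi_2(d')=\sum_j\sum_e\max(0,f_j(e)-\beta u_e)\,d'(e)$$
*satisfies $\Phi_2(d)\le\tilde O(\varepsilon L)\,U$. In particular, $\sum_Pf_Pd(P)\le O(\beta L)\,U$.*

**Proof** Fix $j$, and consider edge lengths $l$ in the box $d(e)/\Lambda\le l_e\le d(e)$. Let $dist_l$ be the shortest path metric of $l$. By the hypothesis of Proposition 4.2, $dist_l\le d$ on the terminals.

Let $c_i(l)$ be the least $l$-length of a connector. It is given by a minimum spanning tree for $dist_l$. To see this, note that the edges to the parents form a spanning tree whose edges have length at most $2^{j+1}$. The same bound then holds for the edges of a minimum spanning tree, so their shortest paths have $d$-length at most $\Lambda2^{j+1}$.

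Use the ellipsoid method to find the $l$ in the box that maximizes the concave function $\sum_idem_ic_i(l)-\beta u(l)$. In each $C\in\mathcal C_j$, apply Fact 4.5 with the metric $dist_l$, the set $Z_{C,\kappa_0}$ and $\rho=\varepsilon2^j$. The resulting partition $\Pi$ has
$$\mathbf E\,u(\Pi)\le u(\mathcal C_j)+O\big(\kappa_0/(\varepsilon2^j)\big)\,u(l).$$
In each part that meets $N^\circ_{i,j}$, join the nodes of $N^\circ_{i,j}$ to one of them, and join that one to its parent. This shows that
$$c_i(l)\le4\varepsilon2^j|N_{i,j}|+2^{j+1}parts(\Pi,S_i).$$
By (7), for large enough $C'$ the maximum of the concave function is at most
$$g_j=\sum_{i:\,(i,j)\text{ active}}dem_i\big(4\varepsilon2^j|N_{i,j}|+2^{j+1}\big)+2^{j+2}u(\mathcal C_j)+2U/n.$$
By (8), (9) and (10), $\sum_jg_j\le\tilde O(\varepsilon L)\,U$.

Linear programming duality now gives distributions on the connectors generated by the ellipsoid method [GLS 88] such that
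$$\sum_e(f_j(e)-\beta u_e)\,l_e\le g_j\qquad\text{for every }l\text{ in the box}.$$
Take $l_e=d(e)$ where $f_j(e)>\beta u_e$, and $l_e=d(e)/\Lambda$ elsewhere. It follows that level $j$ contributes at most $g_j+\beta u(d)/\Lambda$ to $\Phi_2(d)$. Summing over $j$ proves the lemma. □

### 4.4 Witnesses of low growth

Charging every level to the capacities would cost $\beta L\,u(\delta(X))$. We use Theorem 3.1 to charge each edge for only $O(L/\Lambda)$ levels.

Let $\omega=\Lambda^{10}$ and $\gamma=\lceil\log_2(4\Lambda)\rceil$. The *window* of level $j$ is $\{j+\gamma,\ldots,j+\gamma+\omega-1\}$. A path $P$ with label $(i,j)$ has $2^j\le d(P)\le\Lambda2^{j+1}$. Therefore
$$\text{every node of }P\text{ is within }2^{j'+\gamma}\text{ of }N_{i,j'},\quad\text{for all }j'\ge j.\tag{11}$$

Call an active pair $(i,j)$ *deep* if $j+\omega\le t_i+1$, and *shallow* otherwise. We treat the two types separately. Put $q=\omega/2$ for the deep type and $q=1$ for the shallow type, and let
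$$A=\Lambda^2\omega/q,\qquad y=qL/(\Lambda\omega).$$
Note that $A\le\Lambda^{12}\le L^{1/5}$. Apply Theorem 3.1 to the paths of the given type, obtaining $h_{s,j}$ and $\Psi$.

Set $\Theta_i=0$ if $t_i<0$. Otherwise define
$$\Theta_i=\frac2\omega\sum_{j'=0}^{t_i}\ \sum_{s\in N_{i,j'}}h_{s,j'+\gamma}\quad\text{(deep type)},\qquad \Theta_i=h_{s_i,\,t_i+1+\gamma}\quad\text{(shallow type)}.$$
For the deep type, $\sum_idem_i\Theta_i(d)\le O(\Lambda^9/\omega)\,Len$. For the shallow type, this sum is at most $O(\Lambda^{49})\,Diam$. By (8), (9) and $\Lambda^{50}\le\sqrt L$, in both cases
$$\sum_idem_i\Theta_i(d)\le\tilde O(L/\Lambda)\,U.\tag{12}$$

Suppose that $\Theta_i(X)<1$, and let $e$ lie on a path of the given type with label $(i,j)$. Then at least $q$ levels in the window of $j$ belong to $J(X,e)$. For the deep type, this holds because by (11) each visible level of the window contributes at least $2/\omega$ to $\Theta_i(X)$. For the shallow type, the level $t_i+1+\gamma$ is in the window, and by (11) it is hidden.

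Say that level $j$ is *charged* to $e\in\delta(X)$ if $J(X,e)$ has at most $y$ elements in $[0,j]$ and at least $q$ elements in the window of $j$. Let $j_1$ be the largest level charged to $e$. The window of any level $j\le j_1-\gamma-\omega$ lies in $[0,j_1]$, and each hidden level lies in at most $\omega$ windows. So the number of levels charged to $e$ is at most
$$y\omega/q+\gamma+\omega\le2L/\Lambda.$$

Now consider the commodities $i$ that have a witness in $N^\circ_{i,j}$, with $(i,j)$ of the given type. Those with $\Theta_i(X)\ge1$ are paid for by $\sum_idem_i\Theta_i(X)$. For each of the others, the paths with label $(i,j)$ whose ends are separated have total weight at least $dem_i$. Take the edges $e_P$ from Theorem 3.1. Each such path is of one of two kinds.

- The set $J(X,e_P)$ has more than $y$ elements in $[0,j]$. Since $2^j\le d(P)$, these paths have total weight at most $\Psi(X)/y$.
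- Level $j$ is charged to $e_P$. These paths have total weight at most
$$\sum_{e\in\delta(X)}\ \sum_{j\text{ charged to }e}f_j(e)\le(2\beta L/\Lambda)\,u(\delta(X))+\Phi_2(X).$$

So all these commodities are paid for by the nonnegative functional
$$d'\mapsto\sum_idem_i\Theta_i(d')+\Psi(d')/y+(2\beta L/\Lambda)\,u(d')+\Phi_2(d').$$
Since $Ay=\Lambda L$, Theorem 3.1 and Lemma 4.7 give
$$\Psi(d)/y\le\tilde O\big(L/(Ay)\big)\,\beta LU=\tilde O(\beta L/\Lambda)\,U.$$
By (12), Lemma 4.7 and $\beta/\Lambda=O(\varepsilon)$, the whole functional has value $\tilde O(\varepsilon L)\,U$ at $d$.

Let $\Phi$ be the sum of $\Phi_0$, $\Phi_1$ and the functionals of the two types. It pays for every commodity that $X$ separates, and $\Phi(d)\le\tilde O(\varepsilon L)\,U$. Apart from the numbers $\alpha_b$ bounded in Section 4.2, its coefficients are built from capacities, demands, probabilities and polynomially bounded factors. This completes the proof of Proposition 4.2. □

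## 5 A greedy method for the requirement cut problem

The greedy method of this section is standard, see [YC 95, NR 10]. We include the argument for completeness.

**Theorem 5.1** *The requirement cut problem has a randomized polynomial algorithm that achieves, with high probability, an approximation guarantee of $O(\log^{1-c}n\,\log R)$, where $c=1/2000$ and $R=\sum_ir_i$.*

**Proof** Let $\alpha$ be the guarantee of Theorem 4.1, and let $OPT$ be the optimal value. Maintain a partition $\Pi$, initially $\{V\}$, and let
$$\rho=\sum_i\max(0,\,r_i-parts(\Pi,S_i)).$$

While $\rho>0$, apply Theorem 4.1 to the graph induced on each part $Y$, with repetitions to make the error probability small. The commodities are the sets $S_i\cap Y$ that have at least two nodes and whose requirement is unmet, each with unit demand. Split one part along the best cut found. This reduces $\rho$ by the demand of that cut.

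Intersect the parts of $\Pi$ with the components of an optimal solution, and regard each piece as a cut in its own part. These cuts have total capacity at most $2\,OPT$ and total demand at least $\rho$. So the chosen cut has ratio at most $2\alpha\,OPT/\rho$. Summing the harmonic series, the edges between the final parts have capacity at most $2\alpha(1+\ln R)\,OPT$. Deleting them meets every requirement. □

## 6 Conclusions

Three questions remain. First, what is the best exponent for minimum-ratio Steiner cuts? Our value of $c$ is very small, and we do not know whether the $O(\sqrt{\log n})$ guarantee for pairs extends to arbitrary commodities. Second, can $n$ be replaced by $T$ in Theorem 4.1? The proof of Theorem 3.1 counts all the nodes near a path, including those that are not terminals. Third, can $\log R$ be replaced by $\log k$ in Theorem 5.1, as was done for the tree-based algorithm in [GNR 10]?

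## References

[ABS 15] S. Arora, B. Barak and D. Steurer, *Subexponential algorithms for unique games and related problems*, Journal of the ACM, 62 (2015), Article 42.

[ALN 08] S. Arora, J. R. Lee and A. Naor, *Euclidean distortion and the sparsest cut*, Journal of the AMS, 21 (2008), pp. 1–21.

[ARV 09] S. Arora, S. Rao and U. Vazirani, *Expander flows, geometric embeddings and graph partitioning*, Journal of the ACM, 56 (2009), Article 5.

[CKR 04] G. Călinescu, H. Karloff and Y. Rabani, *Approximation algorithms for the 0-extension problem*, SIAM Journal on Computing, 34 (2004), pp. 358–372.

[CFLP 00] R. Carr, L. Fleischer, V. Leung and C. Phillips, *Strengthening integrality gaps for capacitated network design and covering problems*, Proc. 11th ACM-SIAM S.O.D.A., 2000, pp. 106–115.

[CNR 24] A. Chang, A. Naor and K. Ren, *Random zero sets with local growth guarantees*, arXiv:2410.21931, 2024.

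[CCGGP 98] M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin, *Approximating a finite metric by a small number of tree metrics*, Proc. 39th IEEE F.O.C.S., 1998, pp. 379–388.

[CKN 20] Y. Chen, S. Khanna and A. Nagda, *Near-linear size hypergraph cut sparsifiers*, Proc. 61st IEEE F.O.C.S., 2020, pp. 61–72.

[CMM 06] E. Chlamtáč, K. Makarychev and Y. Makarychev, *How to play unique games using embeddings*, Proc. 47th IEEE F.O.C.S., 2006, pp. 687–696.

[FRT 04] J. Fakcharoenphol, S. Rao and K. Talwar, *A tight bound on approximating arbitrary metrics by tree metrics*, Journal of Computer and System Sciences, 69 (2004), pp. 485–497.

[GLS 88] M. Grötschel, L. Lovász and A. Schrijver, *Geometric algorithms and combinatorial optimization*, Springer-Verlag, Berlin, 1988.

[GNR 10] A. Gupta, V. Nagarajan and R. Ravi, *An improved approximation algorithm for requirement cut*, Operations Research Letters, 38 (2010), pp. 322–325.

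[JS 23] A. D. Jozefiak and F. B. Shepherd, *Diversity embeddings and the hypergraph sparsest cut*, arXiv:2303.04199, 2023.

[KPRT 97] P. Klein, S. Plotkin, S. Rao and É. Tardos, *Approximation algorithms for Steiner and directed multicuts*, Journal of Algorithms, 22 (1997), pp. 241–269.

[KK 15] D. Kogan and R. Krauthgamer, *Sketching cuts in graphs and hypergraphs*, Proc. 6th I.T.C.S., 2015; arXiv:1409.2391.

[KS 26] V. Kolmogorov and J. Spalding-Jamieson, *Fast approximation algorithms for balanced edge and vertex separators*, arXiv:2603.15782, 2026.

[LR 10] J. R. Lee and P. Raghavendra, *Coarse differentiation and multi-flows in planar graphs*, Discrete and Computational Geometry, 43 (2010), pp. 346–362.

[LLR 95] N. Linial, E. London and Y. Rabinovich, *The geometry of graphs and some of its algorithmic applications*, Combinatorica, 15 (1995), pp. 215–245.

[MS 25] N. Mallek and K. Simonov, *Optimal approximations for the requirement cut problem on sparse graph classes*, arXiv:2505.21433, 2025.

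[MN 07] M. Mendel and A. Naor, *Ramsey partitions and proximity data structures*, Journal of the European Mathematical Society, 9 (2007), pp. 253–275.

[NR 10] V. Nagarajan and R. Ravi, *Approximation algorithms for requirement cut on graphs*, Algorithmica, 56 (2010), pp. 198–213.

[SS 20] R. Schwartz and Y. Sharoni, *Approximating requirement cut via a configuration LP*, Proc. APPROX/RANDOM, 2020, Article 53.

[YC 95] B. Yu and J. Cheriyan, *Approximation algorithms for feasible cut and multicut problems*, Proc. 3rd E.S.A., LNCS 979, Springer, 1995, pp. 394–408.
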